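# Tabular PPO-Clip Can Take a Tower of Exponentials to Converge: A Pivoting Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. proved that tabular PPO-Clip, which minimizes a hinge loss by entropic mirror descent, converges to an optimal policy almost surely. Their theorem gives no rate. We show that under on-policy sampling it admits no elementary rate. On an MDP with $n$ states and polynomially many actions, with exact advantages and a uniform initial policy, the algorithm stays a constant away from optimal for a number of iterations that is a tower of exponentials of height $2^{n-3}$. This holds with high probability, for every discount factor, clipping range and number of inner steps, and for constant or $t^{-\alpha}$ step sizes with $\alpha<1$. Four actions suffice if the initial logits may be polynomially large. For constant step sizes we also prove an upper bound on all finite MDPs, which shows that the worst-case height of the tower for four actions is $2^{\Theta(n)}$. Both bounds also apply to on-policy stochastic natural policy gradient with a value baseline.

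## 1 Introduction

Proximal policy optimization with a clipped objective (PPO-Clip) [1] is designed to keep successive policies close. Huang et al. [2, 3] view its objective as a hinge loss and minimize this loss by the entropic mirror descent algorithm (EMDA). In the tabular case they show that every iteration improves the value of every state, and that the values converge to the optimum almost surely ([2, Theorem 3], [3, Theorem 1]). Unlike their result for neural policies, this theorem is purely asymptotic.

Related results suggest that a reasonable rate should exist. Exact natural policy gradient (NPG) converges at a dimension-free rate $O(1/t)$ [4]. With one sample and one EMDA step per iteration, tabular PPO-Clip is the stochastic NPG method of Mei et al. [5], who give an $O(1/t)$ rate with an instance-dependent constant. Such constants can be large: softmax policy gradient may need $|\mathcal S|^{2^{\Omega(1/(1-\gamma))}}$ iterations [6]. Still, all lower bounds known to us for convergent policy optimization methods are elementary, that is, bounded by a fixed number of exponentials. We therefore ask: *How many iterations does tabular PPO-Clip need in the worst case?*

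The answer is a tower of exponentials whose height is itself exponential in the number of states. Proving this meets two obstacles. (i) *The algorithm makes no mistakes.* Advantages are exact, values never decrease, and a single sample of a rare good action can make it dominant. (ii) *The algorithm explores.* Every action is sampled infinitely often, so a good action can only be delayed.

Our analysis rests on two ideas.

- Near a deterministic policy, PPO-Clip behaves like a **pivot rule** for policy iteration. Each sweep through the states takes exponentially longer than the one before.
- After a state changes its action, it reconsiders the **action it just abandoned** before any other. If two mediocre actions keep overtaking each other, a far better third action is never tried. We use this effect to run a binary counter, and we use the counter to hide a large reward.

**Our Contributions.**

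- We prove a lower bound that is a tower of height $2^{n-3}$ (Theorem 1). It covers all three classifiers for which [2] proves tabular convergence. Every transition probability of the instance is at least $1/(4n)$, so no state is hard to reach.
- We prove an upper bound that is a tower of height $O(|\mathcal S||\mathcal A|^{|\mathcal S|+1})$ plus an iterated logarithm (Theorem 2). It does not depend on any action gap. It also shows that on-policy sampling implies the infinite-visitation assumption of [2]. Thus, for constant step sizes, our instance satisfies all hypotheses of their theorem.

## 2 Preliminaries

**Markov Decision Processes.** An MDP has $n$ states, $N$ actions, rewards $R(s,a)\in[0,1]$, transitions $\mathcal P$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\mu$. Put $H=1/(1-\gamma)$. We write $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ for the value, action-value and advantage functions, and $V^*$ for the optimal value. The performance difference lemma [7] states that

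$$V^{\pi'}(s)-V^{\pi}(s)=\mathbb E_{\pi'}\Big[\sum_{j\ge0}\gamma^jA^\pi(s_j,a_j)\,\Big|\,s_0=s\Big].\tag{1}$$

**Tabular PPO-Clip.** Let $V_t=V^{\pi_t}$ and $A_t=A^{\pi_t}$. In iteration $t=0,1,\dots$, the algorithm of [2] draws a batch $\mathcal D_t$ of state-action pairs and forms the loss

$$\hat L_t(\pi)=\frac1{|\mathcal D_t|}\sum_{(s,a)\in\mathcal D_t}|A_t(s,a)|\,\max\Big\{0,\ \epsilon-\operatorname{sign}(A_t(s,a))\,h\Big(\frac{\pi(a|s)}{\pi_t(a|s)}\Big)\Big\}.$$

Here $\epsilon\in(0,1)$ is the clipping range. The classifier $h(\rho)$ is $\rho-1$ for standard PPO-Clip, and $\log\rho$ or $\sqrt\rho-1$ for its variants. Starting from $\pi_t$, the algorithm takes between $1$ and $K$ EMDA steps to obtain $\pi_{t+1}$. Each step multiplies $\pi(a|s)$ by $\exp(-\eta_t\,\partial\hat L_t/\partial\pi(a|s))$ and renormalizes.

Let $\mathcal F_t$ be the history before $\mathcal D_t$ is drawn.

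**Assumption 1 (On-Policy Batches with Distinct States).** The batch $\mathcal D_t$ contains at most one action per state. For some $\lambda\ge1$ and all $t,s,a$,

$$\lambda^{-1}\pi_t(a|s)\le\mathbb P\big((s,a)\in\mathcal D_t\mid\mathcal F_t\big)\le\lambda\,\pi_t(a|s).$$

The first condition is Assumption 5 of [2]. The second says that data are collected under $\pi_t$, as their algorithm prescribes. It holds with $\lambda=1$ if one action is drawn from $\pi_t$ at every state. It holds with $\lambda=1/\min_s\mu(s)$ if one collects trajectories from $\mu$ and keeps the first visit to each state.

**Notations.** Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=e^{\operatorname{tow}(j)}$. Let $\log^*x$ be the least $j$ with $\operatorname{tow}(j)\ge x$. We write $\pi_t(a|s)\propto e^{\theta_t(s,a)}$ and call $\theta_t$ the logits. The *depth* of an action is $\log(1/\pi_t(a|s))$. The *movement* of a set of logits is the sum of the absolute values of their increments. A movement of $x$ at a state changes each depth there by at most $x$. Throughout, $B_0$ is a sufficiently large absolute constant.

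## 3 Tabular PPO-Clip as a Pivot Rule

### 3.1 The Update in Closed Form

**Definition 1 (Regular Run).** Let $\alpha\in[0,1)$. A sequence of policies is a *$(\lambda,\alpha)$-regular run* if Assumption 1 holds and

$$\theta_{t+1}(s,a)=\theta_t(s,a)+\mathbb 1\{(s,a)\in\mathcal D_t\}\,C_t(s,a)\frac{A_t(s,a)}{\pi_t(a|s)},\qquad \lambda^{-1}\le(t+1)^\alpha C_t(s,a)\le\lambda,\tag{2}$$

where $C_t$ is $\mathcal F_{t+1}$-measurable.

**Proposition 1 (EMDA Update).** *For each of the three classifiers, tabular PPO-Clip with distinct states has the form (2), with*

$$\frac{\eta_t}{2n}\le C_t(s,a)\le\frac{K\eta_t}{1-\epsilon}.$$

So the step sizes $\eta_t=\eta(t+1)^{-\alpha}$ give a regular run once $\lambda$ is also at least $2n/\eta$ and $K\eta/(1-\epsilon)$. The setting of [2] is $\alpha=0$. Algorithm 1 of [5] is the case $|\mathcal D_t|=1$ and $C_t=\eta$.

By (2), sampling an action of depth $d$ moves its logit by an amount proportional to $e^d$. For example, start from two equally likely actions and sample the worse one three times, each time with $C_t|A_t|=1$. Its probability falls to about $0.12$, then to about $3\cdot10^{-5}$, and then below $10^{-14000}$.

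### 3.2 The Offer Process

We now describe the discrete process that a regular run will be shown to follow.

The actions at each state are partitioned into *types*. Actions of one type have the same reward and transitions. Some types are called *real*, and the remaining actions form a single *filler* type. A *configuration* assigns to each state a real type, its *leader*. Actions of other types are *challengers*. Each configuration determines a ranking of the types at each state, by $Q$-value. The states are split into groups $X_1,\dots,X_4$, and we put $X_{k+4}=X_k$.

**Definition 2 (Offer Process).** In *visit* $k=1,2,\dots$, each state of $X_k$ is offered its challengers one at a time.

- The state accepts the first offer whose type ranks above its leader in the current configuration. That type becomes the leader, which we call a *switch*, and the state gets no further offers in this visit.
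- A state that accepts nothing is offered every challenger.
- If the state has a *favorite* type, the first real action offered to it is of that type.

Otherwise the order is arbitrary, and offers to different states may be interleaved or simultaneous. Favorites for the first four visits are given. Afterwards, a state's favorite is the leader it abandoned at its previous visit, and it has none if it did not switch then. A *round* consists of visits to $X_1,X_2,X_3,X_4$ in this order.

## 4 The Hard Instance

Let $n\ge6$ and $m=n-3$. Given a failure probability $\delta\in(0,1)$, put

$$B=\Big\lceil\max\Big\{B_0,\,n,\,\lambda,\,\tfrac1\gamma,\,\tfrac1\delta,\,\tfrac1{1-\alpha}\Big\}\Big\rceil,\qquad \zeta=B^{-90},\qquad\omega=\zeta^{n},\qquad\Delta_g=B^{25g-110}\quad(g=1,\dots,4).\tag{3}$$

**States.** The states are $1,\dots,m+1$, a state $\star$ that holds the large reward, and a reference state $o$. The groups are

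$$X_1=\{m\},\quad X_2=\{m-1\},\quad X_3=\{1,\dots,m-2\},\quad X_4=\{m+1,\star\}.$$

All actions at $o$ are identical. Its policy never changes, and we leave it out of configurations. Let $\mu(\star)=1/2$, and let $\mu$ be uniform on the other states.

**Rewards and Transitions.** Given numbers $r(s,a)$ and $w_j(s,a)$ for $1\le j\le m+1$, all zero at $s=o$, set

$$R(s,a)=\tfrac12+r(s,a),\qquad\mathcal P(\cdot|s,a)=\mu+\gamma^{-1}\sum_jw_j(s,a)(\mathbf e_j-\mathbf e_o),$$

where $\mathbf e_s$ is the point mass at $s$. For a policy $\pi$, put $U(s)=V^\pi(s)-V^\pi(o)$ and $q(s,a)=Q^\pi(s,a)-V^\pi(o)$. Subtracting the Bellman equation at $o$ gives

$$q(s,a)=r(s,a)+\sum_jw_j(s,a)U(j),\qquad U(s)=\sum_a\pi(a|s)q(s,a).\tag{4}$$

We can therefore specify the MDP by giving $q$ as an affine function of $U$. Put $x_0=1$, $x_i=\zeta^{-i}U(i)$ and $\tilde b_i=(1-x_i)/2$. Define

$$\phi_i(b)=m(b_m-b_{m+1})+\sum_{j=i+1}^mb_j-b_i+\tfrac12\quad(1\le i\le m-1),\qquad\phi_\star(b)=b_m-\tfrac12.$$

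In the following table, $\sigma\in\{\pm1\}$ is a *sign* and $f\in\{0,1\}$ is a *tag*.

| State | Type | $q$ |
|---|---|---|
| $i\le m-1$ | $(\sigma,f)$ | $\zeta^i\sigma x_{i-1}+\omega f\phi_i(\tilde b)$ |
| $i\in\{m,m+1\}$ | $\sigma$ | $\zeta^i\sigma x_{i-1}$ |
| $\star$ | $f$ | $\omega f\phi_\star(\tilde b)$ |
| $\star$ | prize | $1/2$ |
| any $s\in X_g$ | filler | $-\Delta_g$ |

The real types other than the prize are called *ordinary*. They have $|r|\le2\zeta$ and $|w_j|\le2\zeta$. Hence all rewards lie in $[0,1]$ and all transition probabilities are at least $1/(4n)$. Moreover, $\mathcal P(\star|s,a)=1/2$ for every pair.

**Bits.** A configuration whose leaders have signs $\sigma_1,\dots,\sigma_{m+1}$ has *bits* $b_i=(1-\sigma_1\cdots\sigma_i)/2$ and *counter value* $c=\sum_{i=1}^m2^{m-i}b_i$. Changing $\sigma_i$ flips $b_i,\dots,b_{m+1}$. This encoding by products of signs is that of the Klee–Minty cube [8] and of its MDP version by Melekopoglou and Condon [9]. The tags and the functions $\phi$ are added to make PPO-Clip follow the long path through the cube.

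**Multiplicities.** In the *initial configuration*, $\sigma_1=\sigma_{m+1}=-1$, all other signs are $+1$, and all tags are $1$. Thus $c=2^m-1$ and $b_{m+1}=0$. The *initial favorite* is the leader with its tag changed to $0$. At states $m$ and $m+1$ it is the opposite sign.

At each state, the initial leader has $M^2$ copies, the initial favorite has $M$ copies, and every other real type has one. The remaining actions, if any, are fillers. We use two versions:

- (a) $M=B^5$ and $N=\lceil B^{115/(1-\alpha)}\rceil$;
- (b) $M=1$ and $N=4$.

In both versions a type other than the filler has at most $B^{10}$ copies, and a state has at most $2B^{10}$ real actions. Also $\log N\le B^2$ and $\log(1/(\omega\zeta))\le B^2$. We have not optimized the exponents.

## 5 Main Results

### 5.1 The Worst-Case Convergence Time

**Theorem 1 (Lower Bound).** *Let $n\ge6$, $\gamma,\delta\in(0,1)$, $\lambda\ge1$ and $\alpha\in[0,1)$, and let $B$ be as in (3). Consider the $n$-state MDP of Section 4 in either of two settings:*

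- *(a) $\lceil B^{115/(1-\alpha)}\rceil$ actions and the uniform initial policy;*
- *(b) four actions and suitable initial logits in $[-B^{104},0]$.*

*Every $(\lambda,\alpha)$-regular run satisfies, with probability at least $1-\delta$,*

$$V^*(\mu)-V_t(\mu)\ge\frac1{5(1-\gamma)}\qquad\text{for all }t\le\operatorname{tow}(2^{n-3}).$$

**Theorem 2 (Upper Bound).** *Consider a $(\lambda,0)$-regular run on any finite MDP, with initial depths at most $d_0$. For $\varepsilon,\delta\in(0,1)$, let $\bar B=\max\{B_0,n,N,H,\lambda,d_0,1/\varepsilon,1/\delta\}$. With probability at least $1-\delta$,*

$$\|V^*-V_t\|_\infty\le\varepsilon\qquad\text{for all }t\ge\operatorname{tow}\big(18\,nN^{n+1}+\log^*\bar B\big).$$

*Moreover, every state-action pair is almost surely sampled infinitely often.*

By Proposition 1, fixed hyperparameters give $\lambda=O(n)$, and hence $B=O(n)$, when every state is in every batch. The two theorems then yield the following.

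**Corollary 1 (Iteration Complexity of Tabular PPO-Clip).** *Fix $\gamma$, a constant step size $\eta$, the parameters $K$ and $\epsilon$, and one of the three classifiers. In every iteration, draw one action from $\pi_t$ at each state. Consider the worst-case number of iterations needed to reach $\|V^*-V_t\|_\infty\le1/10$ with probability $1/2$, as $n\to\infty$.*

- *(i) With four actions and initial logits bounded by $n^{105}$, it is $\operatorname{tow}(2^{\Theta(n)})$.*
- *(ii) With at most $n^{116}$ actions and the uniform initial policy, it lies between $\operatorname{tow}(2^{n-3})$ and $\operatorname{tow}(2^{O(n\log n)})$.*

### 5.2 Supporting Lemmas and Proofs

We state the supporting lemmas and derive the theorems from them. The lemmas are proved in Appendices B and C.

Call a policy *close* to a configuration if the challengers at each state have total probability at most $\omega\zeta$.

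**Lemma 1 (Ranking of Types).**

*(i) For every policy, $|A^\pi|\le1$, and every ordinary action has $|q|\le n\zeta$. At a state of $X_g$, the $Q$-value of an ordinary action exceeds that of a filler by an amount in $[\Delta_g/2,\,3\Delta_g/2]$.*

*(ii) For a policy close to a configuration with bits $b$, the types are ranked as follows.*

- *The prize is first and the filler is last.*
- *At state $i$, all types with the leader's sign rank above all types with the opposite sign if $b_i=0$, and below them if $b_i=1$.*
- *Of two types at $s$ that differ only in the tag, tag $1$ ranks higher exactly when $\phi_s(b)>0$.*

*A challenger has advantage at least $\omega/8$ if it ranks above the leader, and at most $-\omega/8$ otherwise.*

**Lemma 2 (Counting).** *Start the offer process from the initial configuration and favorites, with the ranking of Lemma 1. Each of the first $2^m-1$ rounds lowers $c$ by one, and the prize is not offered in any of them.*

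To connect this process to PPO-Clip, we define the depth scales

$$\ell_g=B^{25g+3},\quad u_g=B^{25g+26}\quad(1\le g\le4),\qquad\ell_{k+4}=e^{\ell_k/(8B)},\quad u_{k+4}=e^{2u_k}.$$

They satisfy

$$B^{28}\le\ell_k\le u_k\le\ell_{k+1}/B^2.\tag{5}$$

For $k\le4$ this is a direct check. The induction step follows from $\ell_{k+5}\ge e^{Bu_k/8}\ge B^2u_{k+4}$.

We say that a run is *ready for visit $k$* at a stopping time $t_0$, with a given configuration and favorites, if the following hold.

- **(R1)** The prize is not a leader, $t_0\le e^{\ell_k/2}$, and $N(t_0+1)^{-\alpha}\le2B^{115}$.
- **(R2)** For $k\le j\le k+3$ and $s\in X_j$, every challenger at $s$ has depth at least $\ell_j+(j-k)$. Every action at $s$ has depth at most $u_j-(j-k)$.
- **(R3)** If such a state has a favorite, the total probability of that type is at least $\varrho_j$ times the total probability of the other real challengers. Here $\varrho_j=B^5/2$ for $j\le4$, and $\varrho_j=\ell_j$ for $j\ge5$.

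**Lemma 3 (Initialization).** *In both settings of Theorem 1, with probability $1-O(B^{-2})$, the run is ready for visit $1$ at a fixed time, with the initial configuration and favorites.*

**Lemma 4 (One Visit).** *Suppose the run is ready for visit $k$. Except on an event of conditional probability $O(B^{-2})$ for $k\le4$, and at most $e^{-B}$ for $k\ge5$, the following holds. The run carries out visit $k$ of the offer process and takes at least $\ell_k$ iterations to do so. It is then ready for visit $k+1$, unless the prize was accepted.*

**Proof of Theorem 1.** Apply Lemma 3, and then Lemma 4 for $k=1,\dots,k^*$, where $k^*=4(2^m-1)\le2^B$. By Lemma 2 the prize is never accepted, so each application is valid. The total failure probability is $O(B^{-2})+2^Be^{-B}\le1/B\le\delta$.

Let $T\ge\ell_{k^*}$ be the time at which the last visit ends. The numbers $z_j=\ell_{4j}/(16B)$ satisfy $z_1\ge\operatorname{tow}(2)$ and $z_{j+1}=e^{2z_j}/(16B)\ge e^{z_j}$. Hence $T\ge\operatorname{tow}(2^m)$.

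By (R2), the policy $\pi_T$ is close to a configuration whose leader at $\star$ is ordinary. The prize therefore has advantage at least $\frac12-n\zeta-\omega\zeta\ge\frac25$. Let $\pi'$ take the prize at $\star$ and agree with $\pi_T$ elsewhere. Started from $\mu$, the chain is at $\star$ with probability $1/2$ at every step. So (1) gives

$$V^*(\mu)-V_T(\mu)\ge V^{\pi'}(\mu)-V_T(\mu)\ge H/5.$$

Values are nondecreasing in $t$ (Lemma 7 in Appendix A), so the bound holds for all $t\le T$. ∎

For the upper bound, *window* $k\ge0$ consists of the six scales $y_i=\operatorname{tow}(\log^*\bar B+6k+i)$, $i=1,\dots,6$. It is *clean* if $|A^{\bar\pi}(s,a)|\notin(1/y_6,1/y_1)$ for every deterministic policy $\bar\pi$ and every pair $(s,a)$.

**Lemma 5 (One Window).** *Under the hypotheses of Theorem 2, fix a clean window. With probability at least $1-4/y_2$, there are a time $t_0\in[y_3,2y_3]$ and a deterministic policy $\bar\pi$ with $\|V_{t_0}-V^{\bar\pi}\|_\infty\le1/y_2$, such that one of the following holds.*

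- *(i) $V_t(s)>V^{\bar\pi}(s)+1/y_2$ for some state $s$ and some $t\le y_6$.*
- *(ii) Every pair is sampled during $[y_3,y_6]$, and $\|V^*-V_{t_0}\|_\infty\le2/y_2$.*

**Proof of Theorem 2.** The intervals $(1/y_6,1/y_1)$ of different windows are disjoint, so at most $nN^{n+1}$ windows are not clean. The failure probabilities in Lemma 5 sum to at most $1/\bar B\le\delta$.

Values are nondecreasing, and the radius $1/y_2$ shrinks from one window to the next. Hence a policy $\bar\pi$ for which (i) occurs cannot serve in a later window, and (i) occurs at most $N^n$ times. So (ii) occurs within the first $nN^{n+1}+N^n+1\le3nN^{n+1}$ windows. Since $2/y_2\le\varepsilon$, this proves the bound.

By the Borel–Cantelli lemma, almost surely only finitely many clean windows fail. Then (ii) holds in all but finitely many windows, so every pair is sampled infinitely often. ∎

## 6 Discussions

**Clipping does not control the step that matters.** The first EMDA step is taken at ratio $1$, so it is never clipped. The tabular proof in [2] uses this step to show that sampling a good action lifts its probability to a constant. The same step drives the competing actions exponentially deeper. This is why no choice of $\epsilon$ or $K$ avoids Theorem 1. There is no conflict with the neural rate of [2], whose objective weights each action by $\pi_t(a|s)$ and so cancels the denominator in (2).

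**An $O(1/t)$ rate can hide a non-elementary constant.** The constant in [5, Theorem 2] depends on the smallest probability that an optimal action ever receives. Theorem 1 shows that, on our instance, any bound $C/t$ on the expected suboptimality of their algorithm has $C=\Omega(\operatorname{tow}(2^{n-3}))$. Yet the instance is easy, since maximizing the immediate reward is nearly optimal.

**Scope.** Our results concern the EMDA-based algorithm with exact advantages. They make no claim about PPO implemented by gradient steps on network weights. The instance depends on $\lambda$: a smaller step size calls for polynomially more actions in setting (a), or polynomially larger initial logits in setting (b). Theorem 2 is proved for constant step sizes only.

## 7 Concluding Remarks

Under on-policy sampling, the convergence theorem for tabular PPO-Clip can be made quantitative, but the best possible general bound is a tower of exponential height. We leave open the height for two or three actions, and for a bounded number of actions with the uniform initial policy.

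# Appendix

## A Proof of Proposition 1 and Additional Supporting Lemmas

**Proof of Proposition 1.** Only sampled pairs have a nonzero derivative. Fix one with $A=A_t(s,a)\ne0$, and let $\rho_k$ be its probability ratio after $k$ EMDA steps. Summing the steps gives (2) with

$$C_t(s,a)=\frac{\eta_t}{|\mathcal D_t|}\sum_kh'(\rho_k)\,\mathbb 1\{\operatorname{sign}(A)h(\rho_k)<\epsilon\}.$$

All terms are nonnegative, the first is $h'(1)\ge1/2$, and $|\mathcal D_t|\le n$. This gives the lower bound.

No other logit at $s$ moves. So if $A>0$, then $\rho_k\ge1$ and $h'(\rho_k)\le1$. If $A<0$, a nonzero term has $h(\rho_k)>-\epsilon$. Then $h'(\rho_k)$ is at most $1$, $e^\epsilon$ or $1/(2(1-\epsilon))$ for the three classifiers. Each of these is at most $1/(1-\epsilon)$. ∎

**Lemma 6 (Samples and Movement).** *Consider a regular run, a pair $e$, and a random set $I$ of iterations with $\{t\in I\}\in\mathcal F_t$. Let $\nu$ be the number of $t\in I$ with $e\in\mathcal D_t$. Then*

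$$\lambda^{-1}\,\mathbb E\nu\le\mathbb E\sum_{t\in I}\pi_t(e)\le\lambda\,\mathbb E\nu,\qquad\mathbb E\sum_{t\in I}|\theta_{t+1}(e)-\theta_t(e)|\le\lambda^2\,\mathbb E\sum_{t\in I}\frac{|A_t(e)|}{(t+1)^\alpha}.$$

*The last bound also holds with negative parts in place of absolute values. All bounds hold conditionally on the history at a stopping time that precedes $I$.*

*Proof.* Condition each summand on $\mathcal F_t$, and use Assumption 1 and (2). ∎

The next lemma is a quantitative form of the monotone improvement proved in [2] and [5].

**Lemma 7 (Improvement).** *In every regular run, $V_{t+1}\ge V_t$ at all states. Suppose that $\alpha=0$ and that $(s,a)\in\mathcal D_t$ has advantage $A$ and probability $p$. Then $V_{t+1}(s)-V_t(s)$ is at least $A^2/(\lambda+H)$ if $A>0$, and at least $pA^2/(\lambda+H)$ in all cases.*

*Proof.* Let $C=C_t(s,a)$ and $x=CA/p$. Since $\sum_{a'}\pi_t(a'|s)A_t(s,a')=0$,

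$$\sum_{a'}\pi_{t+1}(a'|s)A_t(s,a')=\frac{p(e^x-1)A}{1+p(e^x-1)}\ge0.$$

At a state outside the batch this sum is zero. By (1), $V_{t+1}(s)-V_t(s)$ is at least the displayed quantity.

If $A>0$, then $p(e^x-1)\ge CA$, so the quantity is at least $A^2/(C^{-1}+A)$. If $A<0$, the denominator is at most $1$, and $1-e^{x}\ge C|A|/(1+C|A|)$. The quantity is then at least $pA^2/(C^{-1}+|A|)$. Finally, $|A|\le H$, and $C^{-1}\le\lambda$ when $\alpha=0$. ∎

## B Proofs of the Supporting Lemmas for Theorem 1

All constants in $O(\cdot)$ below are absolute.

### B.1 Proof of Lemma 1

(i) By (4), $\|U\|_\infty\le\max\{1/2,\ 2\zeta+2(m+1)\zeta\|U\|_\infty\}$, so $\|U\|_\infty\le1/2$. Ordinary actions therefore have $|q|\le n\zeta\le\Delta_1/2$. All values of $q$ lie in $[-1/2,1/2]$, and the claims follow.

(ii) Let $E=\max_i|x_i-\sigma_1\cdots\sigma_i|$. The absolute values of the linear coefficients of $\phi_s$ sum to at most $3m$, so $|\phi_s(\tilde b)-\phi_s(b)|\le2nE$. Also $|\phi_s(b)|\le2m$.

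By closeness, $U(i)$ is within $\omega\zeta$ of the leader's value of $q$. Since $\omega\zeta^{-i}\le\zeta^2$, we get

$$|x_i-\sigma_ix_{i-1}|\le\zeta^2(2n+2nE).$$

Summing over $i$ gives $E\le2n^2\zeta^2(1+E)$, so $E\le\zeta$.

The number $\phi_s(b)$ is half an odd integer. Hence $\phi_s(\tilde b)$ has the same sign, and $1/4\le|\phi_s(\tilde b)|\le2n$. Types that differ only in the tag are thus ranked as claimed, with a gap of at least $\omega/4$.

At state $i$, the better sign is $\sigma_1\cdots\sigma_{i-1}$, with a gap of at least $2\zeta^i(1-\zeta)-2n\omega\ge\omega$. This is the leader's sign exactly when $b_i=0$. By (i), the prize and the filler are separated from all other types by at least $\omega$.

Finally, the advantage of a challenger differs from its gap to the leader by at most $\omega\zeta\le\omega/8$. ∎

### B.2 Proof of Lemma 2

At the start of a round, call a state $s\in\{1,\dots,m-1,\star\}$ *locked* if its leader has tag $c\bmod2$ and its favorite is the leader with the tag reversed. A locked state keeps its sign whenever its favorite ranks above its leader, because fillers are rejected and the favorite is its first real offer.

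We prove the following invariant. At the start of each round, $b_{m+1}=0$, the state $\star$ is locked, and each $i\le m-1$ is locked or satisfies one of these conditions:

- **(U1)** $b_i\cdots b_m=01\cdots1$.
- **(U2)** $b_i\cdots b_m=01\cdots10$, read as $00$ when $i=m-1$, and the leader has tag $0$.

Initially all these states are locked. Suppose the invariant holds and $c\ge1$.

**Case 1: $c$ is odd.** State $m$ has $b_m=1$ and changes sign. Now $b_m=0$ and $b_{m+1}=1$, so $\phi_i(b)<0$ for all $i\le m-1$.

As long as no further sign changes, each locked state accepts its favorite, which has tag $0$. Any other state $i\le m-1$ satisfies (U1), so $b_i=0$. It keeps its sign and ends its visit with tag $0$. By induction over the offers, no sign changes in $X_2\cup X_3$.

In the last visit, state $m+1$ changes sign and resets $b_{m+1}$ to $0$. Since $\phi_\star(b)<0$, the state $\star$ accepts its favorite. The counter is now $c-1$. Locked states remain locked, and (U1) has turned into (U2).

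**Case 2: $c$ is even.** State $m$ accepts nothing. Let $j\le m-1$ be the largest index with $b_j=1$. State $j$ is locked, since (U1) and (U2) would require $b_j=0$.

Before any sign changes, $b_m=b_{m+1}=0$. So $\phi_j(b)=-1/2$, while $\phi_i(b)>0$ for $i\ne j$. If $j$ alone has changed sign, then $b_m=b_{m+1}=1$, and again $\phi_i(b)>0$ for $i\ne j$. Induction over the offers now gives the following.

- State $j$ rejects its favorite and accepts a type of the opposite sign.
- Every other locked state $i\le m-1$ accepts its favorite, which has tag $1$.
- Any remaining state $i\le m-1$ satisfies (U2). If $i\le m-2$, then $j=m-1>i$. If $i=m-1$, then $i$ is visited before $j$. In both cases $b_i=0$ throughout the visit to $i$. The only type above its leader has the same sign and tag $1$. It accepts this type and becomes locked.

In the last visit, state $m+1$ resets $b_{m+1}$ to $0$. Since $\phi_\star(b)>0$, the state $\star$ accepts its favorite. The counter is now $c-1$, state $j$ satisfies (U1), and the other states in question are locked.

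In both cases $\star$ accepts its first real offer, which is not the prize. ∎

### B.3 Proof of Lemma 3

**Setting (b).** At $s\in X_g$, give the initial leader logit $0$, the favorite logit $-2\ell_g$, and the other actions logit $-3\ell_g$. Then (R1)–(R3) hold at time $0$.

**Setting (a).** All logits start at $0$. Fix $s\in X_g$, and write $\Delta=\Delta_g$ and $v=B^{115}\Delta=B^{25g+5}$. Note that $B^{115}\le N^{1-\alpha}\le2B^{115}$.

Let $I=\{0,\dots,L-1\}$ end with the first iteration in which a real action is sampled at $s$, or after which the fillers at $s$ have total movement above $N/2$. Let $Y$ be their movement during $I$.

Fillers have negative advantage, so their logits only fall. Since $e^x\ge1+x$, the sum $\sum_ae^{\theta_t(s,a)}$ lies in $[N/2,N]$ for $t\in I$. All real actions therefore have a common probability $p_t\in[1/N,2/N]$.

At most one real action is sampled during $I$. Summing Lemma 6 over the $M^2$ copies of the initial leader gives $\mathbb E\sum_Ip_t\le\lambda/M^2$. This has three consequences.

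1. A real action of another type is sampled during $I$ with probability at most $\lambda^2(M+2)/M^2\le2B^{-3}$.

2. We have $\mathbb EL\le N/B^9$. Also, a real action is sampled within the first $N/B^{14}$ iterations of $I$ with probability at most $4\lambda M^2/B^{14}\le4B^{-3}$.

3. A filler has $|A_t|\le(4\Delta M^2+\mathbb 1\{s=\star\})p_t\le10\Delta M^2/N$, where we used $\Delta_4M^2=1$. Lemma 6 and Jensen's inequality give
$$\mathbb EY\le10\lambda^2\Delta M^2\,\frac{\mathbb E[L^{1-\alpha}]}{1-\alpha}\le10B^{13}\Delta\,(N/B^9)^{1-\alpha}.$$
By Markov's inequality, $Y\le\min\{10N/B^3,\ 20B^{16}v\}$ with probability at least $1-B^{-3}$.

So with probability $1-O(B^{-3})$, this bound on $Y$ holds, $N/B^{14}\le L\le N$, and $I$ ends by sampling a copy $a$ of the initial leader.

At that moment the real actions have total probability at most $4M^2/N\le\Delta/8$. By Lemma 1(i), the advantage of $a$ lies in $[\Delta/4,2\Delta]$. By (2), its logit rises by some $J\in[v/(8B),\,4B^{15}v]$. Every other action at $s$ now has depth in

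$$[J,\ J+Y+\log N]\subseteq[\ell_g+4,\ u_g-4].$$

Now consider the iterations $L\le t<N$. As long as no action other than $a$ is sampled at $s$, induction shows that each of them moves the logit of $a$ by at most $2\lambda Ne^{-\ell_1}$. The total movement is at most $1$, so the other depths stay above $\ell_1$. Another action is sampled with probability at most $\lambda N^2e^{-\ell_1}=O(B^{-3})$.

A union bound over the states gives (R1) and (R2) at time $t_0=N$. All real challengers still have logit $0$. The favorite has $M$ copies and there are at most two other real challengers, which gives (R3). ∎

### B.4 Proof of Lemma 4

Condition on the history at $t_0$. Write $\ell=\ell_k$, $u=u_k$, $\ell'=\ell_{k+4}$ and $\beta=\ell/B^2$. Let $\Delta$ be the filler penalty of $X_k$. Shift the logits so that $\theta_{t_0}=\log\pi_{t_0}$.

A state of $X_k$ is *open* until it switches. A challenger at an open state is *pending* until it is sampled. We regard a sample of a pending action as an offer, accepted if the advantage is positive. The visit ends when nothing is pending.

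We stop early, and declare failure, after any iteration in which one of the following occurs.

- **(F1)** A challenger that is not pending is sampled.
- **(F2)** The total probability of the pending actions, summed over the iterations so far, exceeds $e^\beta$.
- **(F3)** The leader's copies at an open state have total movement above $u/4$, or total downward movement above $\beta$.
- **(F4)** The leader's copies at a state have total movement above $1$ during the time that the state is not open.
- **(F5)** At a state of $X_k$ with a favorite, the first real challenger sampled is not of the favorite type.

**Step 1: Depth bounds.** We show by induction that, as long as no failure has occurred,

$$\text{pending actions have depth in }[\ell/2,\,5u/4],\quad\text{and all other challengers have depth at least }\ell_{k+1}.\tag{6}$$

Whenever (6) holds, the policy is close to the current configuration, because $Ne^{-\ell/2}\le\omega\zeta$. So Lemma 1(ii) applies.

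At a state outside $X_k$, depths change by at most $1$, so (6) follows from (R2).

At an open state, let $Z_t=\sum_ae^{\theta_t(s,a)}$, and let $W_t$ be the part of this sum that comes from the leader. Challenger logits have not risen, and $W_{t_0}\ge1/2$. Hence

$$e^{-\beta}/2\le W_t\le Z_t\le e^{u/4}.$$

A pending logit is still in $[-u,-\ell]$, which proves the first part of (6). It also follows that $Z_t\le2W_t$.

Suppose a pending action $e$ is sampled in iteration $\tau$, at depth $d\ge\ell/2$. For $t_0\le t\le\tau$ we have $Z_t\le2W_t\le2e^\beta Z_\tau$, so $\pi_t(e)\ge e^{-d-\beta}/2$. Since (F2) has not occurred, $\tau-t_0\le2e^{d+2\beta}$. With (R1), this gives $\tau+1\le4e^{d+2\beta}$.

Let $J$ be the absolute change in the logit of $e$. Using (2), Lemma 1 and $\alpha\le1-1/B$, we obtain

$$2\ell'\le\frac{\omega}{32\lambda}e^{\ell/(4B)}\le\frac{\omega}{32\lambda}e^{d/B-2\beta}\le J\le\lambda e^{5u/4}.\tag{7}$$

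If $e$ is rejected, its logit is at most $-\ell-2\ell'$. Its depth then stays at least $2\ell'$ while the state is open.

If $e$ is accepted, its logit is at least $2\ell'-u$, and all other logits at the state are at most $u/4$. By (5), all other actions there have depth at least $\ell'+4$. Later movement changes this by at most $1$.

In either case, the challengers in $X_k$ that are not pending have depth at least $\ell'+3\ge\ell_{k+1}$. This completes the induction.

**Step 2: Failure probabilities.** In each iteration some pending action has probability at least $e^{-5u/4}$. Because of (F2), we stop within $e^{\beta+5u/4}+1\le e^{2u}$ iterations. By (5) and (6), the probabilities of all challengers that are not pending, summed over the whole visit, total at most

$$nNe^{2u-B^2u}\le e^{-u}.\tag{8}$$

*Events (F1) and (F4).* The absolute advantage of a leader is at most the total probability of the challengers at its state. By (8), Lemma 6 and Markov's inequality, these events have probabilities at most $\lambda e^{-u}$ and $\lambda^2B^{10}e^{-u}$.

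*Event (F2).* An action is sampled at most once while pending. By Lemma 6, its probability summed over that period has expectation at most $\lambda$. So (F2) has probability at most $\lambda nNe^{-\beta}$.

*Event (F3).* Fix a state of $X_k$. Let $P^{\rm real}_t$ and $P^{\rm fill}_t$ be the total probabilities of its real challengers and of its fillers. Summing over the time it is open, the previous paragraph and (8) give

$$\mathbb E\sum_tP^{\rm real}_t\le3B^{11},\qquad\mathbb E\sum_tP^{\rm fill}_t\le2BN.$$

The leader is ordinary. By Lemma 1(i), its advantage lies in $[-P^{\rm real}_t,\ P^{\rm real}_t+2\Delta P^{\rm fill}_t]$. Apply Lemma 6 to its at most $B^{10}$ copies, and use (R1). The expected downward movement is at most $3B^{23}$, and the expected total movement is at most $3B^{23}+8B^{128}\Delta$. By Markov's inequality and a union bound over the states, (F3) has probability

$$O\big(B^{26}/\ell+B^{129}\Delta/u\big).$$

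*Event (F5).* Fix a state with a favorite. Consider the iterations up to and including the first sample of a real challenger there. The ratio in (R3) is constant on these iterations, and the favorite is sampled at most once. By Lemma 6, the summed probability of the favorite has expectation at most $\lambda$. That of the other real challengers therefore has expectation at most $\lambda/\varrho_k$. A second use of Lemma 6 bounds the probability of (F5) by $n\lambda^2/\varrho_k$.

*Duration.* By (6), an offer occurs within the first $\lceil\ell\rceil$ iterations with probability at most $\lambda nN\lceil\ell\rceil e^{-\ell/2}$. A successful visit cannot end before its first offer.

For $k\le4$, these bounds sum to $O(B^{-2})$. For $k\ge5$, they sum to $O(B^{129}/\ell_k)\le e^{-B}$, since $\ell_k\ge e^{B^{27}/8}$.

**Step 3: Readiness.** Suppose there is no failure. By Lemma 1(ii) and the absence of (F5), the offers form a visit in the sense of Definition 2. The visit ends by time $e^{\ell/2}+e^{2u}\le e^{\ell_{k+1}/2}$. This gives (R1), unless the prize was accepted.

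Outside $X_k$, depths have changed by at most $1$ and challenger logits have not changed. So (R2) and (R3) carry over.

In $X_k=X_{k+4}$, Step 1 shows that challengers have depth at least $\ell'+3$. By (7), all logits have absolute value at most $\lambda e^{5u/4}+2u$. So all depths are at most $2\lambda e^{5u/4}+4u+\log N\le u_{k+4}-3$, which gives (R2).

At a state that switched, the abandoned leader has weight $\sum e^\theta\ge e^{-\beta}/2$. The other challengers have total weight at most $Ne^{-\ell}$. The ratio is at least $e^{\ell-\beta}/(2N)\ge\ell'$, which gives (R3). ∎

## C Proof of Lemma 5

In this section we write $B$ for $\bar B$, and put $\xi=1/y_2$. We repeatedly use $y_1\ge e^B$ and $y_{i+1}=e^{y_i}$ to absorb polynomial factors.

**Step 1: Reaching the value of a deterministic policy.** Suppose $V_t$ is farther than $\xi$ from the value of every deterministic policy. Apply (1) to the policy that takes a most likely action of $\pi_t$ at each state. This gives a pair with $\pi_t(a|s)\ge1/N$ and $|A_t(s,a)|\ge\xi/H$.

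By Lemma 7, the sum $\sum_sV_t(s)$ then rises by at least $\xi^2/(2B^6)$ in conditional expectation. This sum is nondecreasing and lies in $[0,B^2]$. So the expected number of such iterations is at most $2B^8y_2^2$.

Let $t_0$ be the first $t\ge y_3$ at which $\|V_t-V^{\bar\pi}\|_\infty\le\xi$ for some deterministic $\bar\pi$. By Markov's inequality, $t_0\le2y_3$ except with probability $1/y_2$. By Lemma 6, the expected movement of all logits up to time $2y_3$ is at most $2B^5y_3$. So, except with a further probability $1/y_2$, all depths at $t_0$ are at most $y_4$.

Condition on such a history, fix $\bar\pi$, and shift the logits so that $\theta_{t_0}=\log\pi_{t_0}\in[-y_4,0]$. Let $t_1$ be the first $t\ge t_0$ with $\|V_t-V^{\bar\pi}\|_\infty>\xi$, capped at $\lfloor y_6\rfloor$. Put $I=[t_0,t_1)$.

**Step 2: Nearly neutral actions move little.** Since the window is clean, the pairs split into

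$$E^+=\{A^{\bar\pi}\ge1/y_1\},\qquad E^-=\{A^{\bar\pi}\le-1/y_1\},\qquad E^0=\{|A^{\bar\pi}|\le1/y_6\}.$$

The pairs $(s,\bar\pi(s))$ lie in $E^0$. We have $|A_t-A^{\bar\pi}|\le2\|V_t-V^{\bar\pi}\|_\infty$. So during $I$, the pairs in $E^\pm$ satisfy $\pm A_t\ge1/(2y_1)$.

Let $g_t=\sum_{e\in E^+\cup E^-}\pi_t(e)$ and $G=\mathbb E\sum_Ig_t<\infty$. By (1), $\|V_t-V^{\bar\pi}\|_\infty\le H(Hg_t+1/y_6)$. Hence the pairs in $E^0$ have $|A_t|\le3B^2(g_t+1/y_6)$. Let $Y$ be the total movement of their logits during $I$. Lemma 6 gives

$$\mathbb EY\le3B^6(G+1).\tag{9}$$

We next bound $G$. By Lemma 7, sampling a pair of $E^+$ raises a value by at least $1/(8By_1^2)>2\xi$, which ends $I$. By Lemma 6, each such pair contributes at most $\lambda$ to $G$.

For $e=(s,a)\in E^-$, put $\kappa=y_5^{-1/2}$ and split $I$ into three parts.

- **$\pi_t(e)\ge\kappa$.** Each sample of $e$ raises $V_t(s)$ by more than $2\kappa\xi$. So there are at most $2/\kappa$ such samples.
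- **$1/y_6\le\pi_t(e)<\kappa$.** Each sample lowers $\theta_t(e)$ by at least $1/(2B\kappa y_1)$. This logit starts at or below $0$ and never rises during $I$. On the other hand, $\pi_t(e)\ge1/y_6$ forces $\theta_t(e)\ge\theta_t(s,\bar\pi(s))-y_5\ge-2y_5-Y$. So there are at most $1+2B\kappa y_1(2y_5+Y)$ such samples.
- **$\pi_t(e)<1/y_6$.** These iterations contribute at most $1$ to $G$.

Apply Lemma 6 to the first two parts, sum over the pairs, and substitute into (9). Absorbing a factor $O(B^{10}y_1)$ into $y_2$, we obtain

$$\mathbb EY\le y_2\big(\sqrt{y_5}+\mathbb EY/\sqrt{y_5}\big).$$

Since $\mathbb EY$ is finite, $\mathbb EY\le2y_2\sqrt{y_5}$. Hence $Y\le y_5/4$ except with probability $1/y_2$.

**Step 3: Every pair is sampled.** At a time $t\in I$, no pair of $E^+$ has been sampled since $t_0$, and no logit of $E^-$ has risen. So while the movement of $E^0$ is at most $y_5/4$, all logits are at most $y_5/4$. A pair not sampled since $t_0$ then has probability at least $e^{-y_4-y_5/4}/N\ge y_6^{-1/2}$.

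By Lemma 6, the expected number of such iterations for a given pair is at most $\lambda\sqrt{y_6}$. Consider the event that $t_1=\lfloor y_6\rfloor$, that $Y\le y_5/4$, and that some pair is never sampled during $I$. On this event $|I|\ge y_6/2$, so it has probability at most $2B^3/\sqrt{y_6}\le1/y_2$.

Now exclude the four exceptional events above. If $\|V_{t_1}-V^{\bar\pi}\|_\infty>\xi$, then alternative (i) holds, because values are nondecreasing. Otherwise every pair was sampled during $I$, which forces $E^+=\emptyset$. Then (1) gives $\|V^*-V^{\bar\pi}\|_\infty\le H/y_6\le\xi$, and alternative (ii) holds. ∎

## D Supplementary Related Works

**On-policy stochastic NPG.** Without a suitable baseline, on-policy NPG can commit to a suboptimal action forever [10, 11]. Mei et al. [5] show that the value baseline removes this failure and makes exploration automatic. For their algorithm, the qualitative part of Theorem 2 is therefore due to them, and the explicit time bound is what we add. Theorem 1 shows how long a commitment can last even with the exact baseline.

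**Slow convergence and guarantees for PPO.** Besides [6], the recent work [12] proves a lower bound exponential in $1/\sqrt\varepsilon$ for exact REINFORCE on a bandit, caused by a collapse in the probability of the optimal action. The non-asymptotic guarantees for clipped PPO in [12, 13] concern update rules other than (2). That clipping need not keep probability ratios bounded has been observed empirically, for example in [14].
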